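\documentclass[10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks[1]

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\eqtri}{\triangleq}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Md}{M_{\mathrm{det}}}

\title{Sharp Smooth R\'enyi Entropy Bounds for Variable-Length Source Coding Allowing Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smallest exponential moment, of order $\lambda>0$, of the codeword length of a binary prefix code with error probability at most $\varepsilon$. Fix the smooth R\'enyi entropy $H$ of the source at any value above a constant depending only on $\lambda$. We determine the infimum of the optimal moment over all such sources exactly, and its supremum up to a factor $1+O(e^{-H})$. As $H\to\infty$, the worst-case redundancy tends to an explicit constant independent of $\varepsilon$ (about $0.170$ bit for $\lambda=1$). We also determine the optimal moment up to a factor $1+o(1)$ for general sources with diverging smooth R\'enyi entropy, and evaluate it for mixtures of i.i.d.\ sources under moment and non-degeneracy conditions.
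\end{abstract}

\section{Introduction}
The smooth R\'enyi entropy $H_\alpha^\varepsilon$ of Renner and Wolf \cite{RW} was linked to variable-length coding by Kuzuoka \cite{K16}. Let $M$ be the optimal value of the exponential moment $\Ex[\exp\{\lambda\ell(X)\}]$ of the codeword length among prefix codes with error probability at most $\varepsilon$, and let $H=H^\varepsilon_{1/(1+\lambda)}(P)$. Kuzuoka's one-shot coding theorem states that
\begin{align}
 e^{\lambda H}\le M\le 2^{2\lambda}e^{\lambda H}+\varepsilon2^\lambda.\label{eq:old}
\end{align}
Sakai and Tan \cite{ST} later obtained the upper bound $2^\lambda e^{\lambda H}/(1-\varepsilon)$. In terms of the \emph{redundancy} $\lambda^{-1}\log M-H$, both results leave a gap of at least one bit. This raises the following question.

\smallskip\noindent
\emph{What are the best bounds on $M$ in terms of $H$ and $\varepsilon$?}
\smallskip

We answer it for all $H$ above a constant depending only on $\lambda$. The lower bound is found exactly, and the upper bound is found up to a relative error $O(e^{-H})$.

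\subsection{Contributions}
The first contribution is a sharp one-shot coding theorem. Theorem \ref{thm:direct} reduces the leading constant of the upper bound to
\begin{align}
 \kappa\eqtri\frac{\lambda^\lambda}{(1+\lambda)^{1+\lambda}}\cdot\frac{(2^{1+\lambda}-1)^{1+\lambda}}{(2^{1+\lambda}-2)^\lambda}<2^\lambda\label{eq:kappa}
\end{align}
and identifies the lower-order dependence on $\varepsilon$. The bound is achieved by a deterministic encoder. For every $\varepsilon$ and every large $H$, some source matches it up to a factor $1+O(e^{-H})$. Theorem \ref{thm:converse} gives a converse that is strictly stronger than \eqref{eq:old} for $\varepsilon>0$ and is the best possible one for large $H$.

The second contribution is a general formula for $M$ itself, rather than for its exponent (Theorem \ref{thm:gen}). It is asymptotically exact whenever $H\to\infty$. We evaluate it for mixtures of i.i.d.\ sources with distinct entropies, under moment and non-degeneracy conditions and for $\varepsilon$ away from the cumulative mixture weights (Theorem \ref{thm:mix}). This gives $\log M$ up to $o(1)$.

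\subsection{Related Work}
The exponential moment criterion is due to Campbell \cite{Campbell}. With errors allowed, the closest results are \cite{K16}, its extension to side information \cite{K20}, and \cite{ST}. The first two give the exponent of $M$ for general and mixed sources. The third gives $\log M$ up to $O(1)$ for i.i.d.\ sources. Codes without the prefix condition are treated in \cite{SV,SJ}.

For $\varepsilon=0$ and finite alphabets, a variant of Huffman's algorithm finds an optimal code \cite{Humblet}. Blumer and McEliece \cite{BM} bounded its redundancy from above by shortening words of a Shannon code, and from below by a linear program. They showed that these source-dependent bounds agree asymptotically. Our Lemma \ref{lem:round} is a version of their rounding, and Theorem \ref{thm:gen} carries their approach over to $\varepsilon>0$. Baer \cite{Baer} gave closed-form bounds involving one symbol probability; our converse likewise treats one symbol separately. The number $\kappa$ is the generalized Kantorovich constant of reverse Jensen inequalities \cite{FMPS}, and $\lambda^{-1}\log_2\kappa$ tends to Gallager's constant $0.086$ \cite{Gallager} as $\lambda\downarrow0$.

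Rounding alone leaves a relative error $O(e^{-\lambda H/(1+\lambda)})$, which is as large as the effect of $\varepsilon$. To resolve that effect, we add an exchange argument and construct extremal sources at each prescribed entropy.

Kostina \emph{et al.}\ \cite{KPV} described the optimal non-prefix code allowing errors. Lemma \ref{lem:exact} is the prefix counterpart, and the distribution in it is the extremal one of Ho and Yeung \cite{HY}. Our use of the Edgeworth expansion follows Strassen \cite{Strassen}. Periodic terms in the redundancy of error-free Huffman codes were analyzed by Szpankowski \cite{Szp}.

\subsection{Paper Organization}
Section \ref{sec:entropy} fixes the notation. Section \ref{sec:oneshot} states the one-shot results and Section \ref{sec:gen} the asymptotic ones. Section \ref{sec:concl} discusses what remains open. The proofs are collected in the appendices.

\section{Smooth R\'enyi Entropy}\label{sec:entropy}
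Logarithms are natural unless a base is shown. We fix $\lambda>0$ and put
\[
 p\eqtri1+\lambda,\qquad\alpha\eqtri1/p.
\]
Except in Appendix \ref{app:mix}, the positive constants $c,C$ and those implied by $O(\cdot)$ in our results and proofs depend only on $\lambda$. A \emph{power of two} is an element of $2^{\Z}$.

Let $P$ be a distribution on a finite or countably infinite set $\cX=\{1,2,\dots\}$, with positive masses $P(1)\ge P(2)\ge\cdots$. For $\varepsilon\in[0,1)$, the smooth R\'enyi entropy \cite{RW} is
\[
 H_\alpha^\varepsilon(P)\eqtri\frac{\log r_\alpha^\varepsilon(P)}{1-\alpha},\qquad
 r_\alpha^\varepsilon(P)\eqtri\inf\Big\{\sum_iQ'(i)^\alpha:0\le Q'\le P,\ \sum_iQ'(i)\ge1-\varepsilon\Big\}.
\]
Let $k$ be the first index with $\sum_{i\le k}P(i)\ge1-\varepsilon$, and let $k=\infty$ if there is none. Put $Q(i)=P(i)$ for $i<k$, $Q(k)=1-\varepsilon-\sum_{i<k}P(i)$, and $Q(i)=0$ for $i>k$. Koga \cite[Theorem 1(A)]{Koga} showed that
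\begin{align}
 r_\alpha^\varepsilon(P)=\sum_iQ(i)^\alpha;\label{eq:koga}
\end{align}
see also \cite[Corollary 1]{K20}. We abbreviate $r=r_\alpha^\varepsilon(P)$ and $H=H_\alpha^\varepsilon(P)$, so that
\begin{align}
 e^{\lambda H}=r^p,\qquad r^pe^{-H}=r^{\lambda-1/\lambda}.\label{eq:scale}
\end{align}
We assume $r<\infty$, which is automatic for $\varepsilon>0$. Finally, let $b\eqtri(1-\varepsilon)^\alpha$. Then $r\ge b$, with equality if and only if $k=1$.

\section{One-Shot Coding Theorem}\label{sec:oneshot}
A code consists of a prefix-free set $\cC\subset\{0,1\}^*$, a possibly stochastic encoder $\varphi\colon\cX\to\cC$, and a decoder $\psi\colon\cC\to\cX$. For $X\sim P$, let $\ell(X)$ be $\log2$ times the number of bits of $\varphi(X)$. We call $\Ex[\exp\{\lambda\ell(X)\}]$ the \emph{cost} of the code. Let $M(P,\varepsilon)$ be the infimum of the cost subject to $\Pr\{\psi(\varphi(X))\ne X\}\le\varepsilon$. Let $\Md(P,\varepsilon)$ be the same infimum over deterministic encoders. If $r=b$, the empty word suffices and both equal $1$.

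The direct theorem is stated in terms of
\begin{align}
 G(r,\varepsilon)\eqtri\max_{\theta>0}\ \inf_{l\in\Z}\Big\{\varepsilon2^{\lambda l}+(2^p-1)\theta^\lambda r-(2^p-2)\theta^p(1-2^{-l})\Big\}.\label{eq:G}
\end{align}
We show in Appendix \ref{app:lemmas} that the maximum exists and that
\begin{align}
 \kappa r^p\le G(r,\varepsilon)\le\kappa(r+\varepsilon^\alpha)^p.\label{eq:Gbounds}
\end{align}

\begin{theorem}\label{thm:direct}
There are constants $r_0$ and $C$, depending only on $\lambda$, such that the following hold for every $\varepsilon\in[0,1)$.
\begin{enumerate}
\item[(i)] Every $P$ satisfies $M(P,\varepsilon)\le\kappa(r+\varepsilon^\alpha)(r+\varepsilon^\alpha+1)^\lambda$.
\item[(ii)] Every $P$ with $r\ge r_0$ satisfies
\begin{align}
 \Md(P,\varepsilon)\le(1+Ce^{-H})\,G(r,\varepsilon).\label{eq:direct}
\end{align}
\item[(iii)] For every real $r\ge r_0$, there is a $P$ on a finite alphabet with $r_\alpha^\varepsilon(P)=r$ and
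\begin{align}
 M(P,\varepsilon)\ge(1-Ce^{-H})\,G(r,\varepsilon).\label{eq:match}
\end{align}
\end{enumerate}
\end{theorem}

For the converse, let $r>b$ and define $L(r,\varepsilon)\eqtri\min_{l=1,2,\dots}L_l$, where
\begin{align}
 L_l\eqtri\begin{cases}
 r^p+\varepsilon2^{\lambda l},&2^l\ge r/b,\\
 (r-b)^p(1-2^{-l})^{-\lambda}+2^{\lambda l},&2^l<r/b.
 \end{cases}
\end{align}

\begin{theorem}\label{thm:converse}
Let $\varepsilon\in[0,1)$. Every $P$ with $r>b$ satisfies
\begin{align}
 M(P,\varepsilon)\ge L(r,\varepsilon)\ge(r+1-b)^p.\label{eq:converse}
\end{align}
Moreover, for every real $r\ge2^{\lambda+2}b$,
\begin{align}
 \inf\{M(P,\varepsilon):r_\alpha^\varepsilon(P)=r\}=L(r,\varepsilon).\label{eq:inf}
\end{align}
\end{theorem}

The two theorems are proved in Appendices \ref{app:direct} and \ref{app:converse}. Theorem \ref{thm:direct} and \eqref{eq:Gbounds} give the worst-case redundancy.

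\begin{corollary}
Uniformly in $\varepsilon\in[0,1)$,
\[
 \lim_{H\to\infty}\ \sup_{P:\,H_\alpha^\varepsilon(P)=H}\Big\{\frac1\lambda\log M(P,\varepsilon)-H\Big\}=\frac{\log\kappa}{\lambda},
\]
and the same holds for $\Md$.
\end{corollary}

For $\lambda=1$ we have $\kappa=9/8$. The corresponding leading constants in \cite{K16} and \cite{ST} are $4$ and $2/(1-\varepsilon)$.

\begin{remark}\label{rem:order}
The term $Ce^{-H}$ in \eqref{eq:direct} cannot be replaced by $o(e^{-H})$, even for $\varepsilon=0$; see Appendix \ref{app:direct}. Also, the encoder in \eqref{eq:direct} respects the error constraint $\varepsilon$, whereas the deterministic encoder of \cite[Proposition 1]{K16} may exceed it.
\end{remark}

The same leading constant applies when both terminals observe a discrete side information $Y$. Here a code is chosen for each value of $Y$, and both the cost and the error probability are averaged over $Y$. The conditional smooth R\'enyi entropy of \cite{K20} equals $(1-\alpha)^{-1}\log\bar r$, where
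\[
 \bar r^{\,p}\eqtri\inf\Big\{\sum_y\Big(\sum_xQ'(x,y)^\alpha\Big)^p:0\le Q'\le P_{XY},\ \sum_{x,y}Q'(x,y)\ge1-\varepsilon\Big\}.
\]

\begin{proposition}\label{prop:side}
With common side information, the infimum of the cost at error probability $\varepsilon$ is at most $\kappa(\bar r+\varepsilon^\alpha+1-\alpha)^p$.
\end{proposition}

The proof is in Appendix \ref{app:side}. Taking $Y$ constant, Theorem \ref{thm:direct}(iii) shows that $\kappa$ cannot be reduced here either.

\section{General Formula}\label{sec:gen}
By Theorems \ref{thm:direct} and \ref{thm:converse}, the entropy alone does not determine $M$ up to a factor $1+o(1)$. To reach that accuracy we use
\begin{align}
 \omega(x)\eqtri\inf_{l\in\Z}\{2^{\lambda l}+x2^{-l}\},\qquad
 D(P,\varepsilon)\eqtri\sup_{\mu>0}\Big\{\sum_iQ(i)\,\omega\Big(\frac{\mu}{P(i)}\Big)-\mu\Big\}.\label{eq:D}
\end{align}
We write $f_n\sim g_n$ if $f_n/g_n\to1$.

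\begin{theorem}\label{thm:gen}
If $r\ge1$, then
\begin{align}
 D(P,\varepsilon)\le M(P,\varepsilon)\le\Md(P,\varepsilon)\le D(P,\varepsilon)+Cr^\lambda.\label{eq:gen}
\end{align}
Consequently, for any sequence of sources $P_{X^n}$ and any $\varepsilon_n\in[0,1)$ such that $H_\alpha^{\varepsilon_n}(P_{X^n})$ is finite and tends to infinity,
\[
 M(P_{X^n},\varepsilon_n)\sim\Md(P_{X^n},\varepsilon_n)\sim D(P_{X^n},\varepsilon_n).
\]
\end{theorem}

Appendix \ref{app:gen} contains the proof.

We now turn to a mixture $P_{X^n}=\sum_{j=1}^m\pi_jP_j^n$ of i.i.d.\ sources with weights $\pi_j>0$; the case $m=1$ is included. Let $Z_j\eqtri-\log P_j(X_j)$, where $X_j\sim P_j$. We make three assumptions.
\begin{enumerate}
\item[(a)] Each $Z_j$ has finite variance, and the entropies $H_j\eqtri\Ex[Z_j]$ satisfy $H_1>\dots>H_m$.
\item[(b)] $\varepsilon=\sum_{j<i}\pi_j+\pi_i\varepsilon'$ for some index $i$ and some $\varepsilon'\in(0,1)$.
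\item[(c)] $Z_i$ has variance $V>0$ and a finite third moment.
\end{enumerate}
Let $\xi\eqtri\Ex[(Z_i-H_i)^3]$, let $\Phi$ be the standard normal distribution function, and put
\[
 z\eqtri\Phi^{-1}(1-\varepsilon'),\qquad c_n\eqtri\frac{\Phi'(z)}{\sqrt{nV}},\qquad x_n\eqtri nH_i+z\sqrt{nV}+\frac{\xi(z^2-1)}{6V}.
\]
If $Z_i$ is supported on a lattice $h_0+h\Z$ with maximal span $h$, let $\langle y\rangle_n$ be the point of $nh_0+h\Z$ nearest to $y$, with ties rounded down. If $Z_i$ is non-lattice, let $\langle y\rangle_n\eqtri y$.

\begin{theorem}\label{thm:mix}
Under (a)--(c), we have $M(P_{X^n},\varepsilon)\sim\Md(P_{X^n},\varepsilon)\sim\pi_i\hat D_n$, where
\begin{align}
 \hat D_n\eqtri\sup_{\mu>0}\Big\{c_n\int_{-\infty}^{x_n}\omega\big(\mu e^{\langle y\rangle_n}\big)\,dy-\mu\Big\}.\label{eq:Dhat}
\end{align}
If $Z_i$ is non-lattice, put $N_n\eqtri c_ne^{x_n}$ and $\beta\eqtri(2^p-1)/(2^p-2)$, and let $\rho_n\in[\beta,2\beta)$ be such that $\rho_nN_n$ is a power of two. Then
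\begin{align}
 \hat D_n=c_nN_n^\lambda\,\Psi(\rho_n),\qquad
 \Psi(\rho)\eqtri\rho^\lambda\Big[\frac{p\log2}{2^\lambda-1}-\log\big((\rho-1)(1-2^{-\lambda})\big)\Big].\label{eq:Psi}
\end{align}
\end{theorem}

The proof is given in Appendix \ref{app:mix}. Taking logarithms yields the following expansion.

\begin{corollary}
Under (a)--(c), if $Z_i$ is non-lattice, then
\[
 \frac1\lambda\log M(P_{X^n},\varepsilon)=nH_i+z\sqrt{nV}-\frac{p}{2\lambda}\log n+\frac{\xi(z^2-1)}{6V}+\frac p\lambda\log\frac{\Phi'(z)}{\sqrt V}+\frac{\log(\pi_i\Psi(\rho_n))}{\lambda}+o(1).
\]
\end{corollary}

The first term was found in \cite{K16}, and for $m=1$ the next two were found in \cite{ST}. The factor $\Psi(\rho_n)$ is a periodic function of $\log_2N_n$ and reflects the integrality of codeword lengths. For example, $\Psi(\rho)=\rho\log(8/(\rho-1))$ on $[3/2,3)$ when $\lambda=1$.

\section{Concluding Remarks}\label{sec:concl}
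For large $H$, the ratio $M/e^{\lambda H}$ lies between $1$ and $\kappa+o(1)$, and both ends are approached for every $\varepsilon$. Once $H$ is given, $\varepsilon$ affects the two extremes only at relative order $1/r$. This effect comes from the one codeword that absorbs the errors, and it is described by $L$ and $G$.

We have not determined the best bounds for small $H$. With side information, we have identified only the leading constant. Theorem \ref{thm:mix} does not cover the boundary case $\varepsilon'=0$.

\appendices
\section{Lemmas}\label{app:lemmas}
\subsection{Reduction to Weighted Prefix Coding}
By Kraft's inequality, a finite or countable prefix code with lengths $-\log_2u_i$ exists if and only if the $u_i$ are powers of two with $\sum_iu_i\le1$. We call $\sum_iu_i$ the \emph{Kraft sum}. If the $i$th word is sent with probability $a_i^p$, the cost is $\sum_ia_i^pu_i^{-\lambda}$.

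\begin{lemma}\label{lem:exact}
Let $W(1)\eqtri Q(1)+\varepsilon$ and $W(i)\eqtri Q(i)$ for $i\ge2$. Then
\[
 M(P,\varepsilon)=\inf\Big\{\sum_{i\le k}W(i)u_i^{-\lambda}:u_i\in2^{\Z},\ \sum_{i\le k}u_i\le1\Big\}.
\]
\end{lemma}
\begin{IEEEproof}
For ``$\le$'', send the $i$th word for symbol $i$ with probability $Q(i)/P(i)$, and send the first word otherwise.

For ``$\ge$'', take a code with error probability at most $\varepsilon$ and list its words by nondecreasing length. Let $N$ be the position of $\varphi(X)$ in the list. The first $j$ words are decoded to at most $j$ symbols, so
\[
 \Pr\{N\le j\}\le\min\Big\{1,\ \varepsilon+\sum_{i\le j}P(i)\Big\}=\sum_{i\le j}W(i).
\]
The right side is less than $1$ for $j<k$, so there are at least $k$ words. Also, $N$ is stochastically at least as large as a variable with law $W$. The claim follows because the lengths are nondecreasing.
\end{IEEEproof}

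To construct sources we use the following observation.

\begin{lemma}\label{lem:source}
Let $a_1,\dots,a_n>0$ satisfy $\sum_ia_i=r$ and $\sum_ia_i^p=1-\varepsilon$. Then there is a $P$ on a finite alphabet with $r_\alpha^\varepsilon(P)=r$ for which the nonzero values of $Q$ are the numbers $a_i^p$.
\end{lemma}
\begin{IEEEproof}
Split the remaining mass $\varepsilon$ into finitely many atoms smaller than $\min_ia_i^p$, and apply \eqref{eq:koga}.
\end{IEEEproof}

\subsection{The Lagrangian}
For $\mu>0$ and $w\ge0$, let
\[
 F_\mu(w)\eqtri\inf_{u\in2^{\Z}}\{wu^{-\lambda}+\mu u\}.
\]
This function is nondecreasing and concave in $w$ and in $\mu$. Also $F_\mu(0)=0$, and $F_\mu(w)=w\,\omega(\mu/w)$ for $w>0$. Lemma \ref{lem:exact} gives
\begin{align}
 M(P,\varepsilon)\ge\sum_iF_\mu(W(i))-\mu\qquad\text{for all }\mu>0.\label{eq:dual}
\end{align}
We parametrize $\mu$ by $\theta>0$ and write
\[
 \mu\eqtri(2^p-2)\theta^p,\qquad B\eqtri(2^p-1)\theta^\lambda,\qquad g(t)\eqtri Bt-\mu-t^p.
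\]
The function $g$ is strictly concave and vanishes at $\theta$ and $2\theta$. Thus it is positive between these points and negative outside. For $a,u>0$,
\begin{align}
 a^pu^{-\lambda}+\mu u=Ba-u\,g(a/u).\label{eq:identity}
\end{align}
As $u$ runs over $2^{\Z}$, the ratio $a/u$ meets $[\theta,2\theta]$ either at one interior point or at both endpoints. Hence
\begin{align}
 F_\mu(a^p)&=a^pu^{-\lambda}+\mu u&&\text{if }u\in2^{\Z}\text{ and }a/u\in[\theta,2\theta],\label{eq:F1}\\
 F_\mu(a^p)&\le Ba,&&\text{with equality if }a\in\theta2^{\Z}.\label{eq:F2}
\end{align}

Differentiation shows that $[(2^p-1)t-(2^p-2)]/t^p$ attains its maximum over $t>0$ at $t_*\eqtri p(2^p-2)/(\lambda(2^p-1))$, and that the maximum is $\kappa$. The sign of $g$ shows that $1<t_*<2$. The numerator is at most $2^\lambda t$ on $[1,2]$, so $\kappa<2^\lambda$. Substituting $t=A/(\theta S)$ gives
\begin{align}
 \max_{\theta>0}\{BA-\mu S\}=\kappa A^pS^{-\lambda}\qquad(A,S>0).\label{eq:chord}
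\end{align}

The function maximized in \eqref{eq:G} is $F_\mu(\varepsilon)+Br-\mu$. Since $0\le F_\mu(\varepsilon)\le B\varepsilon^\alpha$, \eqref{eq:chord} yields \eqref{eq:Gbounds}. The function is continuous in $\theta$, tends to $0$ as $\theta\downarrow0$, and is negative when $\mu>B(r+1)$. So its maximum is attained, at some $\theta=O(r+1)$.

\subsection{Rounding}
\begin{lemma}\label{lem:round}
Let $(a_i)$ be a nonempty finite or countable family of positive numbers with sum $A<\infty$ and maximum $\bar a$, and let $s\in(0,1]$. There are $\theta\in(0,A/s]$ and powers of two $u_i$, with Kraft sum $S\le s$, such that:
\begin{enumerate}
\item[(i)] $t_i\eqtri a_i/u_i\in[\theta,2\theta]$ for all $i$;
\item[(ii)] if $S<s$, then some index $j$ satisfies $t_j=2\theta$ and $S+u_j>s$;
\item[(iii)] $s-S\le\bar aS/A$ and $\sum_ia_i^pu_i^{-\lambda}\le\kappa A(A+\bar a)^\lambda s^{-\lambda}$.
\end{enumerate}
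\end{lemma}
\begin{IEEEproof}
Let $u_i^-(\theta)$ be the smallest power of two that is at least $a_i/(2\theta)$. Let $u_i^+(\theta)$ be the smallest one that exceeds $a_i/(2\theta)$. Both are at most $a_i/\theta$. They differ only when $a_i/u_i^-=2\theta$, and then $u_i^+=2u_i^-$.

Let $S^\pm(\theta)\eqtri\sum_iu_i^\pm(\theta)$. The function $S^-$ is nonincreasing and lies between $A/(2\theta)$ and $A/\theta$. By dominated convergence it is right-continuous, with left limit $S^+$. So there is a smallest $\theta$ with $S^-(\theta)\le s$, and it satisfies $\theta\le A/s$ and $S^+(\theta)\ge s$.

If $S^+(\theta)=s$, take $u_i=u_i^+$. Otherwise, start from $(u_i^-)$ and replace $u_i^-$ by $u_i^+$ one index at a time. Stop just before the first index $j$ at which the sum would exceed $s$. This proves (i) and (ii).

By (i), $A\le2\theta S$. Thus (ii) gives $s-S\le\bar a/(2\theta)\le\bar aS/A$, that is, $1/S\le(A+\bar a)/(As)$. By \eqref{eq:identity}, (i), and \eqref{eq:chord},
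\[
 \sum_ia_i^pu_i^{-\lambda}\le BA-\mu S\le\kappa A^pS^{-\lambda},
\]
and (iii) follows.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:direct}}\label{app:direct}
\subsection{Proof of (i)}
Apply Lemma \ref{lem:round} with $s=1$ to the numbers $Q(i)^\alpha$, $i\le k$, together with $\varepsilon^\alpha$ if $\varepsilon>0$. Here $A=r+\varepsilon^\alpha$ and $\bar a\le1$. Call the word assigned to $\varepsilon^\alpha$ the \emph{flag}. Encode $i$ by its own word with probability $Q(i)/P(i)$, and by the flag otherwise. The flag is sent with probability $\varepsilon$, so Lemma \ref{lem:round}(iii) gives the claim.\qed

\subsection{Proof of (ii)}
\emph{Step 1: the code.}
Let $a_i\eqtri P(i)^\alpha$ for $1\le i\le k$, and let $a_0\eqtri\varepsilon^\alpha$; the index $0$ is omitted if $\varepsilon=0$. Each symbol $i\le k$ gets its own word, and all other symbols are mapped to the flag, which has index $0$. This encoder is deterministic. Its error probability is at most $\varepsilon$, and its cost is at most $\sum_{i\ge0}a_i^pu_i^{-\lambda}$.

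If $k<\infty$, then $a_k^\lambda r\le a_k^\lambda\sum_{i\ge1}a_i\le\sum_{i\ge1}a_i^p\le1$. Hence, for any $k$ and $r\ge1$,
\begin{align}
 r\le\sum_{i\ge1}a_i\le r+r^{-1/\lambda},\qquad r\le A\le r+2,\qquad\bar a\le1.\label{eq:detsum}
\end{align}
Apply Lemma \ref{lem:round} with $s=1$. Then $\theta\le r+2$. Put $\delta\eqtri(2/r)^{1/\lambda}$.

We shall modify $(u_i)$ into powers of two $(u_i')$, with Kraft sum $S'$ and ratios $t_i'=a_i/u_i'$, such that
\begin{align}
 1-\delta/\theta\le S'\le1,\qquad t_0'\in[\theta,2\theta],\qquad\sum_{i\ge1}u_i'g(t_i')\ge0.\label{eq:goal}
\end{align}
Given \eqref{eq:goal}, use \eqref{eq:F1} for the flag and \eqref{eq:identity} for the other words. With \eqref{eq:detsum} and $\mu/\theta\le B$, we get
\begin{align*}
 \sum_{i\ge0}a_i^p(u_i')^{-\lambda}&\le F_\mu(\varepsilon)+B\sum_{i\ge1}a_i-\mu S'\\
 &\le G(r,\varepsilon)+B(r^{-1/\lambda}+\delta)=G(r,\varepsilon)+O(r^{\lambda-1/\lambda}).
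\end{align*}
By \eqref{eq:scale} and \eqref{eq:Gbounds}, this is \eqref{eq:direct}.

If $S=1$, then \eqref{eq:goal} holds without modification. So assume $S<1$, and take $j$ from Lemma \ref{lem:round}(ii). Then $0<1-S<u_j\le1/(2\theta)$.

\emph{Step 2: the loss from changing one length.}
There is a positive integer $K$, depending only on $\lambda$, such that
\begin{align}
 2g(t/2)&\ge-Kg(t)&&\text{for }3\theta/2\le t\le2\theta,\label{eq:K1}\\
 g(2t)/2&\ge-Kg(t)&&\text{for }\theta\le t\le3\theta/2.\label{eq:K2}
\end{align}
By homogeneity it suffices to check this for $\theta=1$. Concavity gives $g(t)\ge2g(3/2)\min\{t-1,2-t\}$ on $[1,2]$. Since $g$ is Lipschitz on $[3/4,3]$ and $g(1)=g(2)=0$, the left sides are $O(2-t)$ and $O(t-1)$, respectively. This proves the claim. We set $r_0\eqtri16K+19$; in particular $\delta\le1$.

\emph{Step 3: a supply of small weights.}
Call an index $i\ge1$ \emph{small} if $i\ne j$ and $a_i\le\delta$. A small index has $u_i\le\delta/\theta$. The $a_i$ with $i\ge1$ and $a_i>\delta$ sum to at most $\delta^{-\lambda}\sum_{i\ge1}a_i^p\le r/2$. So the small $a_i$ sum to at least $r/2-1$, and their Kraft sum is at least $(r-2)/(4\theta)$.

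Let $\cI^+$ consist of the small indices with $t_i\ge3\theta/2$, and let $\cI^-$ consist of the other small indices. One of these two classes has Kraft sum at least
\[
 \frac{r-2}{8\theta}>\frac{2(K+1)}{\theta}.
\]
Let $0<w\le1/\theta$. By adding indices one at a time, we can extract from that class $K+1$ disjoint finite sets, possibly empty, each with Kraft sum in $[w-\delta/\theta,w]$. We can also do so with $[w,w+\delta/\theta]$ in place of this interval. The class is not exhausted, because each set uses at most $2/\theta$. Once the sets are chosen, let $\cJ$ be one of them with the least value of $\sum_{i\in\cJ}u_ig(t_i)$.

\emph{Step 4: the exchange.}
If the class is $\cI^+$, take $w=1-S$ and the first interval, and double $u_i$ for all $i\in\cJ$.

If the class is $\cI^-$, take $w=2(S+u_j-1)$ and the second interval. Double $u_j$, and halve $u_i$ for all $i\in\cJ$. This moves $t_j$ from $2\theta$ to $\theta$.

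In both cases $1-\delta/\theta\le S'\le1$. Every index outside $\cJ$, including the flag, still has $t_i'\in[\theta,2\theta]$ and hence $g(t_i')\ge0$. By \eqref{eq:K1} or \eqref{eq:K2},
\[
 \sum_{i\in\cJ}u_i'g(t_i')\ge-K\sum_{i\in\cJ}u_ig(t_i).
\]
The other $K$ sets are unchanged, and each contributes at least $\sum_{i\in\cJ}u_ig(t_i)$. This proves \eqref{eq:goal}.\qed

\subsection{Proof of (iii)}
Let $\theta=O(r)$ attain the maximum in \eqref{eq:G}. Choose $d\in\theta2^{\Z}$ with $d^\lambda\le(1-\varepsilon)/r<(2d)^\lambda$. Then $d\le r^{-1/\lambda}\le1$, and there are real numbers $y_1,y_2\ge0$ with
\[
 y_1d+y_2(2d)=r,\qquad y_1d^p+y_2(2d)^p=1-\varepsilon.
\]
Choose integers $0\le n_1\le y_1$ and $0\le n_2\le y_2$ such that $\eta\eqtri r-n_1d-2n_2d$ lies in $[2d,4d)$. To do so, start from the integer parts, for which $\eta<3d$, and decrease them one unit at a time until $\eta\ge2d$. This terminates because $r\ge2d$.

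The number $\eta'\eqtri1-\varepsilon-n_1d^p-n_2(2d)^p$ satisfies $0<\eta'\le(2d)^\lambda\eta\le\eta^p$. Over $N$ nonnegative numbers with sum $\eta$, the sum of $p$th powers takes every value in $[N^{-\lambda}\eta^p,\eta^p]$. So some finite list of positive numbers has sum $\eta$ and sum of $p$th powers $\eta'$. Append $n_1$ copies of $d$ and $n_2$ copies of $2d$, and let $P$ be given by Lemma \ref{lem:source}.

Apart from the largest entry of the list, the appended entries sum to at least $r-6d$. They lie in $\theta2^{\Z}$, and $W(1)\ge\varepsilon$. Thus \eqref{eq:dual} and \eqref{eq:F2} give
\[
 M(P,\varepsilon)\ge F_\mu(\varepsilon)+B(r-6d)-\mu=G(r,\varepsilon)-O(r^{\lambda-1/\lambda}),
\]
which is \eqref{eq:match}.\qed

\subsection{Proof of Remark \ref{rem:order}}
Let $\varepsilon=0$ and $N=\lfloor t_*2^j\rfloor$ with $j$ large. Let $P$ have one atom $\eta>0$ and $N$ atoms $a^p=(1-\eta)/N$. Put $A=Na$ and $\theta=2^ja$. In Lemma \ref{lem:exact}, the words of the $N$ equal atoms have Kraft sum $S<1$. Their ratios $t_i=a/u_i$ lie in $\theta2^{\Z}$, so $g(t_i)\le0$.

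If all these words have at most $j+1$ bits, then $1-S\ge2^{-j-1}$. Otherwise some $t_i\ge4\theta$, and then $-u_ig(t_i)=-a\,g(t_i)/t_i\ge ca\theta^\lambda$. In either case, \eqref{eq:identity} gives $M(P,0)\ge BA-\mu+c\theta^p2^{-j}$.

Since $A/\theta=t_*+O(1/N)$, we have $BA-\mu=\kappa A^p(1-O(N^{-2}))$. As $\eta\downarrow0$, $r/A\to1$ and $e^H\to N$. So for large $j$ and small $\eta$, we get $M(P,0)\ge(1+ce^{-H})\kappa r^p$, and $\kappa r^p=G(r,0)$.\qed

\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}
\subsection{Proof of \eqref{eq:converse}}
H\"older's inequality gives
\begin{align}
 \sum_ia_i^pu_i^{-\lambda}\ge\Big(\sum_ia_i\Big)^p\Big(\sum_iu_i\Big)^{-\lambda}.\label{eq:holder}
\end{align}
Take any admissible $(u_i)$ in Lemma \ref{lem:exact}. Since $k\ge2$, we have $u\eqtri u_1=2^{-l}$ with $l\ge1$. Let $a\eqtri Q(1)^\alpha\le b$. Applying \eqref{eq:holder} to the indices $i\ge2$ shows that the cost is at least
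\[
 f(a)\eqtri(\varepsilon+a^p)u^{-\lambda}+(r-a)^p(1-u)^{-\lambda}.
\]
The function $f$ is convex on $[0,r]$, with minimum $r^p+\varepsilon u^{-\lambda}$ at $a=ru$. Hence $\min_{[0,b]}f=f(\min\{ru,b\})=L_l$. This proves the first inequality.

By \eqref{eq:holder} again, $f(a)\ge\big((\varepsilon+a^p)^\alpha+r-a\big)^p$. The function $(\varepsilon+a^p)^\alpha-a$ is nonincreasing and equals $1-b$ at $a=b$. This proves the second inequality.\qed

\subsection{Proof of \eqref{eq:inf}}
Denote the infimum in \eqref{eq:inf} by $M_*$. Let $v_1,\dots,v_n$ be powers of two with $v_1=2^{-l}$ and sum $\sigma<1$. Define $y_0>0$ by $(y_0r)^p\sum_iv_i^p=b^p$, and suppose that $y_0\sigma<1$. We claim that
\begin{align}
 M_*\le\varepsilon2^{\lambda l}+r^p\big[y_0^p\sigma+(1-y_0\sigma)^p(1-\sigma)^{-\lambda}\big].\label{eq:construct}
\end{align}
For large $j$, $N\eqtri(1-\sigma)2^j$ is an integer. Consider the list consisting of $yrv_1,\dots,yrv_n$ and $N$ copies of $r(1-y\sigma)/N$. Its sum is $r$, and its sum of $p$th powers is
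\[
 (y/y_0)^pb^p+r^p(1-y\sigma)^pN^{-\lambda}.
\]
For large $j$ this equals $b^p$ at some $y\in(0,y_0)$, by the intermediate value theorem. Moreover $y\to y_0$ as $j\to\infty$.

Take the source of Lemma \ref{lem:source} for this list. Give the first $n$ entries words of $-\log_2v_i$ bits and the other $N$ entries words of $j$ bits. Map the remaining mass $\varepsilon$ to the first word. The cost is the right side of \eqref{eq:construct} with $y$ in place of $y_0$. Letting $j\to\infty$ proves the claim.

It remains to show that $M_*\le L_l$ for every $l\ge1$. If $2^l<r/b$, use the single number $v_1=2^{-l}$. Then $y_0\sigma=b/r<1$, and \eqref{eq:construct} reads $M_*\le L_l$.

Among the $l$ with $2^l\ge r/b$, it suffices to treat the smallest, since $L_l$ is nondecreasing in this range. For that $l$ we have $l\ge p+1$ and $(2^lb/r)^p\in[1,2^p)$. The greedy expansion in base $2^p$ gives
\[
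 (2^lb/r)^p=\sum_{q\ge0}d_q2^{-pq},\qquad d_q\in\Z,\quad0\le d_q<2^p,\quad d_0\ge1.
\]
Note that $\sigma_\infty\eqtri\sum_qd_q2^{-l-q}<2^{p+1-l}\le1$. Let $(v_i)$ consist of $d_q$ copies of $2^{-l-q}$ for $0\le q\le q_0$. As $q_0\to\infty$, we have $y_0\to1$ and $\sigma\to\sigma_\infty<1$. So \eqref{eq:construct} applies for large $q_0$, and in the limit it gives $M_*\le\varepsilon2^{\lambda l}+r^p=L_l$.\qed

\section{Proof of Proposition \ref{prop:side}}\label{app:side}
We may assume $\bar r<\infty$. Take an admissible $Q'$ with a finite objective, and put
\[
 r_y\eqtri\sum_xQ'(x,y)^\alpha,\qquad\varepsilon_y\eqtri P_Y(y)-\sum_xQ'(x,y).
\]
For each $y$ with $P_Y(y)>0$, build a code as in the proof of Theorem \ref{thm:direct}(i), from the nonzero numbers among $Q'(x,y)^\alpha$ and $\varepsilon_y^\alpha$. The error probability is at most $\sum_y\varepsilon_y\le\varepsilon$.

Here $A=r_y+\varepsilon_y^\alpha$ and $\bar a\le P_Y(y)^\alpha$. The weighted AM--GM inequality gives $A(A+\bar a)^\lambda\le(A+(1-\alpha)\bar a)^p$. By Lemma \ref{lem:round}(iii) and Minkowski's inequality, the cost is at most
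\[
 \kappa\sum_y\big(r_y+\varepsilon_y^\alpha+(1-\alpha)P_Y(y)^\alpha\big)^p\le\kappa\Big(\Big(\sum_yr_y^p\Big)^\alpha+\varepsilon^\alpha+1-\alpha\Big)^p.
\]
Now take the infimum over $Q'$.\qed

\section{Proof of Theorem \ref{thm:gen}}\label{app:gen}
Let $\Sigma(\mu)\eqtri\sum_i(Q(i)/P(i))F_\mu(P(i))$, which is the sum in \eqref{eq:D}.

\begin{IEEEproof}[Direct Part]
Let $s\in[1/2,1]$. Use the encoder and the weights from Step 1 in Appendix \ref{app:direct}, and apply Lemma \ref{lem:round} with this $s$. By \eqref{eq:detsum}, $\theta=O(r)$ and $1-S\le1-s+1/r$. By \eqref{eq:F2}, $F_\mu(w)\le B$ for $w\le1$. So by \eqref{eq:F1} the cost is at most
\[
 F_\mu(\varepsilon)+\sum_{i\le k}F_\mu(P(i))-\mu S\le\Sigma(\mu)-\mu+2B+\mu(1-S).
\]
We thus have a deterministic code with error probability at most $\varepsilon$, Kraft sum at most $s$, and cost at most
\begin{align}
 D(P,\varepsilon)+C\big(r^\lambda+(1-s)r^p\big).\label{eq:budget}
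\end{align}
The choice $s=1$ gives the upper bound in \eqref{eq:gen}.
\end{IEEEproof}

\begin{IEEEproof}[Converse Part]
Monotonicity and concavity give $F_\mu(W(i))\ge F_\mu(Q(i))\ge(Q(i)/P(i))F_\mu(P(i))$. So \eqref{eq:dual} yields $M(P,\varepsilon)\ge D(P,\varepsilon)$.
\end{IEEEproof}

The asymptotic statement follows because $M(P,\varepsilon)\ge r^p$ and $r^\lambda/r^p=1/r\to0$.

\section{Proof of Theorem \ref{thm:mix}}\label{app:mix}
In this appendix, constants may also depend on the source and on $\varepsilon$. We write $f\asymp f'$ if $f/f'$ lies between two positive constants.

\subsection{One Component}
\begin{lemma}\label{lem:iid}
We have $\hat D_n=e^{\lambda nH_i+o(n)}$. If $\varepsilon_n=\varepsilon'+o(n^{-1/2})$, then $M(P_i^n,\varepsilon_n)\sim\hat D_n$. Moreover, there are deterministic codes for $P_i^n$ with error probability at most $\varepsilon_n$, Kraft sum at most $1-1/n$, and cost $(1+o(1))\hat D_n$.
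\end{lemma}
\begin{IEEEproof}
The function $\omega$ is concave and nondecreasing, and it is positive on $(0,\infty)$. It satisfies $\omega(0)=0$ and $\omega(2^px)=2^\lambda\omega(x)$. Therefore
\begin{align}
 \omega(x)\asymp x^{1-\alpha},\qquad0\le\omega(x)-\omega(xe^{-t})\le\omega(x)\min\{1,t\}\quad(t\ge0).\label{eq:omega}
\end{align}

Let $I_n$ be a sum of $n$ independent copies of $Z_i$, and put $\zeta=(t-nH_i)/\sqrt{nV}$. Under (c), the Edgeworth expansion \cite[Sec.~XVI.4, Theorems 1 and 2]{Feller} states that
\[
 \Pr\{I_n\le t\}=\Phi(\zeta)+\frac{\xi(1-\zeta^2)\Phi'(\zeta)}{6V^{3/2}\sqrt n}+o(n^{-1/2}).
\]
This holds uniformly over all real $t$ in the non-lattice case, and uniformly over the midpoints of the lattice $nh_0+h\Z$ in the lattice case. For such $t=x_n-y$ with $y$ bounded, Taylor expansion at $z$ gives
\begin{align}
 \Pr\{I_n\le x_n-y\}=1-\varepsilon_n-c_ny+o(c_n).\label{eq:edge}
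\end{align}

Define the quantile
\[
 \tau_n(y)\eqtri\inf\{t:\Pr\{I_n\le t\}\ge1-\varepsilon_n-c_ny\},\qquad y\ge0,
\]
which is $-\infty$ when $c_ny\ge1-\varepsilon_n$. The truncation $Q$ retains the mass $1-\varepsilon_n$ on which $-\log P_i^n$ is smallest. So the sum in \eqref{eq:D} for $(P_i^n,\varepsilon_n)$ and the first term in \eqref{eq:Dhat} are, respectively,
\[
 \Sigma_n(\mu)=c_n\int_0^\infty\omega\big(\mu e^{\tau_n(y)}\big)\,dy,\qquad
 \hat\Sigma_n(\mu)=c_n\int_0^\infty\omega\big(\mu e^{\langle x_n-y\rangle_n}\big)\,dy.
\]

We need two facts about $\tau_n$. First, $\Delta_n(y)\eqtri|\tau_n(y)-\langle x_n-y\rangle_n|$ tends to $0$ in Lebesgue measure on bounded intervals. In the non-lattice case, \eqref{eq:edge} gives pointwise convergence. In the lattice case, fix $\eta>0$ and a bounded interval. Consider the $y$ in it for which $x_n-y$ is at distance at least $\eta$ from all midpoints. Applying \eqref{eq:edge} at the two adjacent midpoints shows that $\Delta_n(y)=0$ for all these $y$ once $n$ is large. The remaining $y$ have measure $O(\eta)$.

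Second, for large $n$,
\begin{align}
 \tau_n(y)\le x_n+C-cy\qquad\text{for all }y\ge0.\label{eq:tail}
\end{align}
Indeed, \eqref{eq:edge} gives $\tau_n(0)\le x_n+C$. The Berry--Esseen theorem \cite[Sec.~XVI.5]{Feller} gives $\Pr\{t\le I_n\le t+d\}\le C(d+1)/\sqrt n$ for all $t$ and all $d\ge0$. Hence, when $\tau_n(y)$ is finite,
\[
 c_ny\le\Pr\{\tau_n(y)\le I_n\le\tau_n(0)\}\le C\big(\tau_n(0)-\tau_n(y)+1\big)/\sqrt n,
\]
and \eqref{eq:tail} follows.

Put $R_n\eqtri c_ne^{(1-\alpha)x_n}$. By \eqref{eq:omega} and the two facts, uniformly in $\mu$, we have $\hat\Sigma_n(\mu)\asymp R_n\mu^{1-\alpha}$ and
\[
 |\Sigma_n(\mu)-\hat\Sigma_n(\mu)|\le CR_n\mu^{1-\alpha}\int_0^\infty e^{-cy}\min\{1,\Delta_n(y)\}\,dy=o(1)R_n\mu^{1-\alpha}.
\]
So the suprema of $\Sigma_n(\mu)-\mu$ and $\hat\Sigma_n(\mu)-\mu$ may be restricted to $\mu\le CR_n^p$. Both are of order $R_n^p$, and they differ by $o(R_n^p)$. Thus
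\[
 D(P_i^n,\varepsilon_n)\sim\hat D_n\asymp R_n^p=e^{\lambda nH_i+o(n)}.
\]

Finally, $r_n\eqtri r_\alpha^{\varepsilon_n}(P_i^n)\ge(1-\varepsilon_n)(\max_xP_i(x))^{-n(1-\alpha)}\to\infty$. Theorem \ref{thm:gen} therefore gives $M(P_i^n,\varepsilon_n)\sim\hat D_n$. In particular $r_n^p=O(\hat D_n)$, and \eqref{eq:budget} with $s=1-1/n$ provides the required codes.
\end{IEEEproof}

\subsection{The Mixture}
Fix $\gamma>0$ such that $4\gamma$ is smaller than $H_i$ and than every gap $H_j-H_{j+1}$.

\begin{IEEEproof}[Direct Part]
Define the sets of sequences
\[
 \cT_n\eqtri\bigcup_{j>i}\{x:P_j^n(x)\ge e^{-n(H_j+\gamma)}\},\qquad
 \cE_n\eqtri\{x:P_j^n(x)\le P_i^n(x)/n\text{ for all }j\ne i\}.
\]
Then $|\cT_n|+1\le me^{n(H_i-\gamma)}$. Chebyshev's inequality gives $P_j^n(\cT_n^c)=O(1/n)$ for $j>i$. Since $P_j\ne P_i$ for $j\ne i$,
\[
 P_i^n(\cE_n^c)\le\sqrt n\sum_{j\ne i}\Big(\sum_{x\in\cX}\sqrt{P_i(x)P_j(x)}\Big)^n=O(1/n).
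\]

On $\cE_n\setminus\cT_n$, use the code of Lemma \ref{lem:iid} with $\varepsilon_n=\varepsilon'-C_1/n$. Its unused Kraft sum leaves room for $|\cT_n|+1$ further words of $\lceil\log_2(n(|\cT_n|+1))\rceil$ bits. Assign one of them to each element of $\cT_n$, and use the last one for all remaining sequences.

The error probability is at most $\sum_{j<i}\pi_j+\pi_i\varepsilon_n+O(1/n)$, where the last term does not depend on $C_1$. It is therefore at most $\varepsilon$ for a suitable $C_1$. The further words contribute at most $(2nm)^\lambda e^{\lambda n(H_i-\gamma)}=o(\hat D_n)$ to the cost. On $\cE_n$ we have $P_{X^n}\le(\pi_i+1/n)P_i^n$. Hence $\Md(P_{X^n},\varepsilon)\le(1+o(1))\pi_i\hat D_n$.
\end{IEEEproof}

\begin{IEEEproof}[Converse Part]
By the direct part, for large $n$ it suffices to consider codes with cost at most $e^{\lambda n(H_i+\gamma)}$. Fix $j<i$. Under $P_j^n$, Markov's inequality shows that the length exceeds $n(H_i+2\gamma)$ nats with probability at most $e^{-\lambda n\gamma}/\pi_j$.

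By Kraft's inequality, at most $e^{n(H_i+2\gamma)}$ words are no longer than this. The sequences to which they are decoded have $P_j^n$-probability at most
\[
 P_j^n\{x:P_j^n(x)>e^{-n(H_j-\gamma)}\}+e^{n(H_i+2\gamma)-n(H_j-\gamma)}=O(1/n).
\]
So the error probability under $P_j^n$ is $1-O(1/n)$ for each $j<i$. By (b), the error probability under $P_i^n$ is then at most $\varepsilon'+C/n$. The cost is therefore at least $\pi_iM(P_i^n,\varepsilon'+C/n)$, which is $(1+o(1))\pi_i\hat D_n$ by Lemma \ref{lem:iid}.
\end{IEEEproof}

\subsection{Proof of \eqref{eq:Psi}}
Write $N=N_n$ and $\rho=\rho_n$, and let $2^l=\rho N$. Substituting $\tau=\mu e^{x_n}$ and $t=\mu e^y$ in \eqref{eq:Dhat} gives
\[
 \hat D_n=c_n\sup_{\tau>0}\Big\{\int_0^\tau\frac{\omega(t)}{t}\,dt-\frac\tau N\Big\}.
\]
Let $t_q\eqtri(2^p-2)2^{pq}$ for $q\in\Z$. On $[t_{q-1},t_q]$ we have $\omega(t)=2^{\lambda q}+t2^{-q}$, and $\omega(t_q)/t_q=\beta2^{-q}$. Since $\omega(t)/t$ is decreasing, the supremum is attained where $\omega(\tau)/\tau=1/N=\rho2^{-l}$. This point is $\tau=2^{pl}/(\rho-1)\in(t_{l-1},t_l]$. Direct integration gives
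\begin{align*}
 \int_0^{t_{l-1}}\frac{\omega(t)}t\,dt&=\sum_{q<l}2^{\lambda q}\big[p\log2+(2^p-2)(1-2^{-p})\big]=2^{\lambda l}\Big[\frac{p\log2}{2^\lambda-1}+2-2^{-\lambda}\Big],\\
 \int_{t_{l-1}}^\tau\frac{\omega(t)}t\,dt-\frac\tau N&=2^{\lambda l}\Big[-\log\big((\rho-1)(1-2^{-\lambda})\big)-2+2^{-\lambda}\Big].
\end{align*}
Adding the two lines and using $2^{\lambda l}=\rho^\lambda N^\lambda$ proves \eqref{eq:Psi}.\qed

\end{document}
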